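# The Typical Order of the Secant Method for Systems of Finite Smoothness

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Convergence theorems for the Secant method bound the error from above by powers with Fibonacci exponents. We determine when matching lower bounds hold for typical starting pairs. The setting is a regular zero of a system of $N$ real equations, with a continuously differentiable divided difference whose derivative is center–Hölder at the zero. If an explicit polynomial map built from second-order data is not identically zero, then the starting pairs within distance $r$ of the zero, apart from a fraction $O(r^\beta)$ with $\beta>0$, give order exactly $(1+\sqrt5)/2$. Otherwise every Secant sequence converging to the zero has larger order. The exceptional pairs can have positive measure. For $C^\infty$ data satisfying a stronger nondegeneracy condition, almost every nearby pair gives R–order exactly $(1+\sqrt5)/2$. An analogous alternative holds for Newton's method.

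**RESUMEN**

Determinamos cuándo el método de la secante admite cotas inferiores de Fibonacci para pares iniciales típicos. Consideramos un cero regular de un sistema real finito y una diferencia dividida de clase $C^1$ cuya derivada es centro–Hölder en ese cero. Si cierta aplicación polinomial no es idénticamente nula, el orden es exactamente $(1+\sqrt5)/2$, salvo para una fracción $O(r^\beta)$ de los pares situados a distancia a lo sumo $r$. En caso contrario el orden es siempre mayor.

## 1 Introduction

This paper concerns the speed at which one can approach a solution $x^\star$ of

$$F(x)=0, \tag{1.1}$$

where $F$ maps an open subset of $\mathbb R^N$ into $\mathbb R^N$ and $F'(x^\star)$ is invertible.

Iterative methods for (1.1) are compared by their orders of convergence. For systems, however, the order quoted for a method is normally the order of an upper bound for its error. Such a bound does not say how fast the iterates really converge.

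The Secant method is

$$x_{n+1}=x_n-\delta F(x_{n-1},x_n)^{-1}F(x_n)\qquad(n\ge0), \tag{1.2}$$

where the divided difference satisfies $\delta F(x,y)(x-y)=F(x)-F(y)$. Put

$$e_n=x_n-x^\star,\qquad p=\frac{1+\sqrt5}2,\qquad u_{-1}=u_0=1,\quad u_{n+1}=u_n+u_{n-1}.$$

Ortega and Rheinboldt [13], Potra [14] and others have bounded the error under Lipschitz conditions. Argyros and Hilout [1] added center–Lipschitz conditions and gave a priori estimates with Fibonacci exponents; see also [2]. The resulting bounds have the form

$$\|e_n\|\le C\,q^{u_n},\qquad q<1. \tag{1.3}$$

We say that the R–order is *at least* $\tau$ if $\liminf|\log\|e_n\||^{1/n}\ge\tau$, and *exactly* $\tau$ if the limit exists and equals $\tau$. Here $|\log0|=\infty$. Thus (1.3) gives R–order at least $p$.

For one equation the order is exactly $p$ when $F''(x^\star)\neq0$, unless the iteration terminates [16], [18]. This rests on the inequality

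$$\|e_{n+1}\|\ge c\,\|e_n\|\,\|e_{n-1}\|, \tag{1.4}$$

and two-sided inequalities are also the standard route to exact orders in general [15]. For systems, $e_{n+1}$ is to leading order a bilinear expression $B(e_{n-1},e_n)$. If (1.4) holds for all nearby starting pairs, then $B$ makes $\mathbb R^N$ a division algebra, which forces $N\in\{1,2,4,8\}$ [4], [12]. It can fail in those dimensions too. For $F(s,t)=(s+s^2,t+t^2)$ with the usual divided difference, the pair $x_{-1}=(r,0)$, $x_0=(0,r)$ gives $x_1=0$. One must therefore ask about typical starting pairs.

For holomorphic iterations, typical rates are studied with plurisubharmonic Green functions. See Hubbard and Papadopol [11], Sibony [17], and Favre and Jonsson [8], who treat all dominant superattracting germs in two variables. These arguments require analyticity. I know of no corresponding result for the Secant method on systems of finite smoothness.

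We assume that $\delta F$ is $C^1$, with a center–Hölder derivative at $(x^\star,x^\star)$. For the usual divided differences this covers every $F\in C^{2,\alpha}$. Define polynomial maps by

$$W_{-1}(x,y)=x,\qquad W_0(x,y)=y,\qquad W_{n+1}=B(W_{n-1},W_n). \tag{1.5}$$

Theorem 2.7 gives a complete alternative. If $W_{2N}\not\equiv0$, then for small $r$ and $0<\sigma<1$,

$$(\sigma r)^{u_n}\le\|e_n\|\le(Cr)^{u_n}\qquad\text{for every }n\ge0, \tag{1.6}$$

for all but a fraction $C(\sigma+r)^\beta$ of the starting pairs within distance $r$ of $x^\star$. If $W_{2N}\equiv0$, every Secant sequence converging to $x^\star$ has R–order greater than $p$. When $\delta F$ is $C^\infty$ and $B(\cdot,y)$ is invertible for some $y$, the R–order is exactly $p$ for almost every nearby pair (Theorem 2.8). We also prove the alternative for Newton's method. Examples show that the exceptional set in (1.6) cannot be made null by letting $\sigma\to0$, and that finite dimension is needed.

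The difficulty is to control all $n$ at once. At a fixed step, few orbits of the polynomial model (1.5) come abnormally close to a given hypersurface; compare Guedj's volume estimates [9]. But summing these estimates over $n$ loses a factor $\log n$ in the exponent. Finite smoothness cannot absorb this loss, because the remainder is only a fixed power of the error. Lemma 2.4 removes the loss, and Lemma 2.5 transfers the result to the true iteration.

## 2 Exact Order Analysis of the Secant Method

We begin with five lemmas on polynomials and polynomial maps.

The norm $\|\cdot\|$ is the maximum norm, $U(z,\rho)$ is the closed polydisc in $\mathbb C^m$, and $I=[-\frac12,\frac12]^m$. For a function $P$ put
$$[P]_{z,\rho}=\max_{U(z,\rho)}|P|,\qquad [P]=[P]_{0,1}.$$
The norm $\|f\|_{\rm Lip}$ is the supremum of $\|f\|$ plus the Lipschitz constant of $f$.

Fix weights $\omega_1,\dots,\omega_m\ge1$. Let $\mathcal P_D$ be the complex span of the monomials $z^\nu$ with $\sum\omega_i\nu_i\le D$. Its elements have ordinary degree at most $D$. Positive constants $C,c$ depend only on the fixed data and may change from line to line.

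We use three known results. In the first two, $P$ has degree at most $D$.

* *Bernstein–Walsh inequality.* For $y\in U(0,1)$ and $0<t\le1$,
$$[P]\le(2/t)^D[P]_{y,t}. \tag{2.1}$$
* *Remez inequality* [5], combined with Bernstein's bound $[P]\le C^D\sup_I|P|$. For $X\subset I$ of positive measure,
$$[P]\le(C/\operatorname{meas}X)^D\sup_X|P|. \tag{2.2}$$
* *Hörmander's theorem* [10, Theorem 4.4.2]. If $\varphi$ is plurisubharmonic on $\mathbb C^m$ and $f$ is a $\bar\partial$–closed $(0,1)$–form with $\int|f|^2e^{-\varphi}<\infty$, then $\bar\partial v=f$ has a solution with
$$\int|v|^2e^{-\varphi}(1+|z|^2)^{-2}\le\int|f|^2e^{-\varphi}.$$

Call $P$ *flat* on $U(x,\rho)$ if $P(x)\ne0$ and $|P(z)-P(x)|\le|P(x)|/2$ there.

**Lemma 2.1.** *Let $0<\rho\le1$, $D\ge1$, and let $M\ge1$ be an integer.*

(i) *A nonzero polynomial of degree at most $D$ is flat on $U(x,\rho)$ for all $x\in I$ outside a set of measure at most $CD^{m+2}\rho$.*

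(ii) *Let $L$ be a linear space of polynomials of degree at most $D$, with $\dim L\le M$. For all $x\in I$ outside a set of measure at most $C^MD^{m+2}\rho$,*
$$[P]_{x,\rho}\le(57m\,2^M/\rho')^M\,[P]_{x,\rho'}\qquad(P\in L,\ 0<\rho'\le\rho). \tag{2.3}$$

**Proof.** (i) In one variable, $|P'|>\Lambda|P|$ is possible only within distance $D/\Lambda$ of a zero. By Fubini's theorem, $\{x\in I:|\partial_iP|>\Lambda|P|\}$ has measure at most $2D^2/\Lambda$.

Apply this to $P$ and all its nonzero partial derivatives, with $\Lambda=1/(3m\rho)$. Outside a set of measure $CD^{m+2}\rho$ we obtain $|\partial^\nu P(x)|\le\Lambda^{|\nu|}|P(x)|$ for all $\nu$. Then $P(x)\neq0$, and Taylor's formula gives $|P(z)-P(x)|\le(e^{1/3}-1)|P(x)|$ on $U(x,\rho)$.

(ii) We use the classical device of dividing and differentiating. By induction on $M$, we attach to $L$ at most $(m+1)^M$ nonzero polynomials, of degree at most $2^MD$, whose flatness on $U(x,\rho)$ implies (2.3). Part (i) then gives the result.

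For $L=\{0\}$ take the empty family. Otherwise choose $0\ne P_1\in L$ and put
$$L_i=\{P_1\partial_iP-P\partial_iP_1:P\in L\}\qquad(1\le i\le m).$$
These spaces have dimension at most $M-1$ and degree at most $2D$. Take $P_1$ together with their families.

Suppose that all these polynomials are flat. Let $f=P/P_1$ and $K=(57m2^M/\rho')^{M-1}$. On $U(x,\rho)$ the modulus of $P_1$ varies by a factor of at most $3$, and $P_1^2\partial_if\in L_i$. The induction hypothesis and Cauchy's estimate give
$$[\partial_if]_{x,\rho}\le9K[\partial_if]_{x,\rho'/2}\le(18K/\rho')[f]_{x,\rho'}.$$
Integrating from $x$, we get $[f]_{x,\rho}\le(19mK/\rho')[f]_{x,\rho'}$. Multiplication by $P_1$ costs another factor $3$, and (2.3) follows. ◇

The next lemma replaces a fractional power of a polynomial by a polynomial. This use of Hörmander's theorem goes back to Bombieri [3] and to Demailly's approximation theorem [7].

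**Lemma 2.2.** *Put $C_0=(m+2)\max\omega_i$. Let $Q\in\mathcal P_D$, $[Q]\le1$, $a\in U(0,\frac12)$, $|Q(a)|\ge b>0$ and $0<\theta\le1$. There is $R\in\mathcal P_{\theta D+C_0}$ with $R(a)=1$ and*
$$|R(y)|\le Cb^{-2}t^{-m}[Q]_{y,t}^{\theta}\qquad(y\in U(0,1),\ 0<t\le1).$$

**Proof.** By Cauchy's estimate, $|Q|\ge b/2$ on a Euclidean ball of radius $cb$ about $a$. Choose a smooth cutoff $\chi$ supported in this ball, equal to $1$ on the concentric ball of half the radius, with $|\bar\partial\chi|\le C/b$. For
$$\varphi=2\theta\log|Q|+2m\log|z-a|$$
we have $\int|\bar\partial\chi|^2e^{-\varphi}\le Cb^{-4}$.

Let $v$ be Hörmander's solution of $\bar\partial v=\bar\partial\chi$. Then $R=\chi-v$ is entire. Since $|z-a|^{-2m}$ is not integrable near $a$, we have $v(a)=0$, so $R(a)=1$. Moreover,
$$\int|R|^2|Q|^{-2\theta}(1+|z|^2)^{-m-2}\le Cb^{-4}.$$
The mean value inequality gives, for every $y\in\mathbb C^m$ and $0<t\le1$,
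$$|R(y)|\le Cb^{-2}t^{-m}(1+|y|)^{m+2}[Q]_{y,t}^\theta.$$
Take $t=1$ and $|y_i|=\varrho^{\omega_i}$, with $\varrho\to\infty$. The right side is $O(\varrho^{\theta D+C_0})$, so Cauchy's inequalities give $R\in\mathcal P_{\theta D+C_0}$. ◇

In the next three lemmas, $\lambda>1$ and $T:\mathbb C^m\to\mathbb C^m$ is a polynomial map with real coefficients such that:

* (T1) $T_i\in\mathcal P_{\lambda\omega_i}$ for every $i$;
* (T2) $T(U(0,1))\subset U(0,\frac12)$;
* (T3) all iterates $T^n$, $n\ge1$, have the same generic rank $d\ge1$.

By (T1), composition with $T$ maps $\mathcal P_D$ into $\mathcal P_{\lambda D}$. Call a polynomial $g$ *admissible* if $g\circ T\not\equiv0$.

For linear maps $\pi:\mathbb C^m\to\mathbb C^d$ and $\iota:\mathbb C^d\to\mathbb C^m$ with real matrices, put $J_n=\det(\pi\,(T^n)'\iota)$. At a point $z$ where $T^3$ has rank $d$, both $T$ and $T^2$ have rank $d$ at $z$ and at $Tz$. Thus $g_0=J_1J_2$ is admissible for generic $\pi,\iota$. Fix such a choice, scaled so that $\|\pi\|,\|\iota\|,[J_1],[J_2]\le1$, and set
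$$\Gamma_n=\prod_{j=0}^ng_0\circ T^j.$$

The matrix $T'(T^{n-1}z)$ has rank at most $d$, so it factors through $\mathbb C^d$. Each of the following four determinants therefore splits into two factors, and comparing them gives
$$J_{n+1}\cdot(J_1\circ T^{n-1})=J_n\cdot(J_2\circ T^{n-1})\qquad(n\ge1).$$
Hence $|J_{n+1}|\ge|J_n|\,|J_2\circ T^{n-1}|$ on $U(0,1)$, and consequently
$$|J_{n+1}|\ge|\Gamma_n|,\qquad|J_1\circ T^n|\ge|\Gamma_n|\qquad\text{on }U(0,1). \tag{2.4}$$
Both $T^n$ and $\Gamma_n$ are bounded by $1$ on $U(0,1)$. Their first and second derivatives on $U(0,\frac78)$ are therefore bounded independently of $n$.

We now show that a perturbation at step $n$ can be absorbed by moving the starting point.

**Lemma 2.3.** *There is $\varepsilon_*>0$ with the following property. Let $n\ge1$, $z\in U(0,\frac34)$, $0<\varepsilon\le\varepsilon_*$ and $|\Gamma_n(z)|\ge\varepsilon$. For $\zeta\in U(z,\varepsilon^7)$ and $\xi\in U(0,\varepsilon^7)$, the equation*
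$$T^{n+1}(\zeta+\iota h)=T(T^n\zeta+\xi) \tag{2.5}$$
*has exactly one solution $h=h(\zeta,\xi)$ with $\|h\|\le\varepsilon^2$. It is real for real arguments, satisfies $\|h\|\le\varepsilon^{-2}\|\xi\|$, and*
$$\|h(\zeta,\xi)-h(\zeta',\xi')\|\le\varepsilon^{-8}\big(\|\xi\|\,\|\zeta-\zeta'\|+\|\xi-\xi'\|\big). \tag{2.6}$$
*In particular,*
$$T\big(U(T^nz,\varepsilon^7)\big)\subset T^{n+1}\big(U(z,\varepsilon)\big). \tag{2.7}$$

**Proof.** We use the following form of the inverse function theorem twice. Suppose that a holomorphic map $H$ has first and second derivatives bounded by $C$ on $U(a,\varepsilon^2)$, and $|\det H'(a)|\ge c\varepsilon$. For small $\varepsilon$,
$$\|H'(a)^{-1}(H'(\cdot)-H'(a))\|\le C\varepsilon\le\tfrac12$$
on this polydisc. So $H$ is injective there. By the contraction principle, each $w\in U(H(a),\varepsilon^4)$ has a preimage within $C\|w-H(a)\|/\varepsilon$ of $a$. This preimage depends holomorphically on $w$ and on holomorphic parameters.

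First let $\|\zeta-z\|,\|\xi\|\le\varepsilon^6$. By (2.4), the map $h\mapsto\pi T^{n+1}(\zeta+\iota h)$ has Jacobian of modulus at least $\varepsilon/2$ at $0$. Thus the equation obtained by applying $\pi$ to (2.5) has a unique solution with $\|h\|\le\varepsilon^2$. It is holomorphic in $(\zeta,\xi)$ and satisfies $\|h\|\le C\|\xi\|/\varepsilon$. Uniqueness makes it real for real arguments. Cauchy's estimates give (2.6) on the polydiscs of radius $\varepsilon^7$.

It remains to remove $\pi$. The points $y'=T^n(\zeta+\iota h)$ and $y''=T^n\zeta+\xi$ lie within $C\varepsilon^5$ of $y=T^nz$, and $\pi Ty'=\pi Ty''$. Fix a linear map $\pi':\mathbb C^m\to\mathbb C^{m-d}$ with kernel $\iota(\mathbb C^d)$, and put $H=(\pi T,\pi')$. By (2.4), $|\det H'(y)|\ge c\varepsilon$. Thus the local inverse of $H$ is defined on $U(H(y),\varepsilon^4)$, which contains $H(y')$ and $H(y'')$.

The map $T\circ H^{-1}$ has rank at most $d$, and $\pi T\circ H^{-1}$ is the projection onto the first $d$ coordinates. Hence $T\circ H^{-1}$ depends only on those coordinates, and $Ty'=Ty''$. ◇

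The following maximal inequality is the main step.

**Lemma 2.4.** *For every admissible $g$ there are $C,c>0$ such that, for all $s>0$,*
$$\operatorname{meas}\{x\in I:\ |g(T^nx)|<e^{-s\lambda^n}\text{ for some }n\ge0\}\le Ce^{-cs}.$$

**Proof.** *Step 1: a fixed $n$.* Apply (2.7), with $n=1$, at one point where $\Gamma_1\ne0$. Together with (2.1), this gives
$$[P\circ T]\le e^{CD}[P\circ T^2]\qquad(P\in\mathcal P_D). \tag{2.8}$$
Iteration yields $[g\circ T^n]\ge e^{-C\lambda^n}$. Since $g\circ T^n$ has degree at most $C\lambda^n$, inequality (2.2) gives, uniformly in $n$,
$$\operatorname{meas}\{x\in I:|g(T^nx)|<e^{-s\lambda^n}\}\le Ce^{-cs}. \tag{2.9}$$
The same applies to $g_0$. In particular, no $\Gamma_n$ vanishes identically.

*Step 2: the exceptional set.* We may assume that $s$ is a large integer. Put $\rho_n=\exp(-n^{3m+1})$. Consider the points $x\in I$ satisfying:

1. $|g(T^jx)|$ and $|g_0(T^jx)|$ are at least $\exp(-\max(s,j)\lambda^j)$ for every $j\ge0$;
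2. $\Gamma_n$ and $g\circ T^{n+1}$ are flat on $U(x,\rho_n)$ for every $n\ge s$;
3. for every $n\ge s$, inequality (2.3) holds with $\rho=\rho_n$, $M=(n^3+1)^m$ and $L=\{P\circ T^{n+1}:P\in\mathcal P_{n^3}\}$.

By (2.9), the first condition fails on a set of measure at most $Ce^{-cs}$. By Lemma 2.1, the other two fail at step $n$ on a set of measure at most $\exp(Cn^{3m})\rho_n\le e^{-n}$. So the total exceptional measure is at most $Ce^{-cs}$.

Fix $x$ satisfying all three conditions. There is a constant $C_1$, independent of $s$ and $x$, such that
$$|\Gamma_n|\ge\varepsilon_n:=\exp(-C_1n\lambda^n)\quad\text{on }U(x,\rho_n)\qquad(n\ge s).$$
As $s$ is large, $\varepsilon_n\le\min(\varepsilon_*,\rho_n/2)$.

For $n\geq s$, let $\tau_n\ge0$ be the least number such that
$$[P\circ T]\le e^{n^3\tau_n}[P\circ T^{n+1}]_{x,\rho_n}\qquad(P\in\mathcal P_{n^3}). \tag{2.10}$$
By (2.1) and (2.7), it exists and $\tau_n\le Cn\lambda^n$. In particular,
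$$\tau_s\le Cs\lambda^s. \tag{2.11}$$

*Step 3: a recurrence for $\tau_n$.* Let $n\ge s$ and $P\in\mathcal P_{(n+1)^3}$, with $[P\circ T]=1$. Put
$$Q=P\circ T,\qquad\eta=[P\circ T^{n+2}]_{x,\rho_{n+1}}.$$
For every $z\in U(x,\rho_{n+1}/2)$, inclusion (2.7) gives
$$[Q]_{T^{n+1}z,\;\varepsilon_{n+1}^7}\le\eta.$$
By (2.8), there is $a\in T(U(0,1))$ with $|Q(a)|\ge e^{-Cn^3}$. Apply Lemma 2.2 with
$$\theta=\frac{n^3-C_0}{\lambda(n+1)^3}.$$
We obtain $R\in\mathcal P_{n^3}$ such that
$$[R\circ T]\ge1,\qquad[R\circ T^{n+1}]_{x,\rho_{n+1}/2}\le e^{Cn\lambda^n}\eta^\theta.$$
By the third condition, enlarging the radius to $\rho_n$ costs a factor of at most $\exp(Cn^{6m+1})\le e^{C'n\lambda^n}$. Inequality (2.10), applied to $R$, now gives
$$1\le\exp(n^3\tau_n+Cn\lambda^n)\,\eta^\theta.$$
As $P$ was arbitrary,
$$\frac{\tau_{n+1}}{\lambda^{n+1}}\le\frac{n^3}{n^3-C_0}\Big(\frac{\tau_n}{\lambda^n}+\frac C{n^2}\Big).$$
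Both the multiplicative and the additive errors are summable. With (2.11), this shows that $\tau_n\le Cs\lambda^n$ for all $n\ge s$.

*Step 4: conclusion.* Let $g\in\mathcal P_D$, $D\ge1$, and use $P=g^{\lfloor n^3/D\rfloor}$ in (2.10). By flatness,
$$[g\circ T]\le2e^{2D\tau_n}|g(T^{n+1}x)|\qquad(n\ge s).$$
Together with the first condition for $j\le s$, this gives $|g(T^jx)|\ge e^{-Cs\lambda^j}$ for every $j\ge0$. Rescaling $s$ proves the lemma. ◇

**Lemma 2.5.** *For every admissible $g$ there are $C,\beta>0$ with the following property. Let $0<\varepsilon<1$ and $\varepsilon_n=\varepsilon^{\lambda^n}$. Suppose that maps $z_n,\xi_n:I\to\mathbb R^m$ satisfy*
$$z_0(x)=x,\qquad z_{n+1}=T(z_n)+\xi_n,\qquad\|\xi_n\|_{\rm Lip}\le\varepsilon_n^{12}.$$
*Then, outside a set of measure at most $C\varepsilon^\beta$, we have $|g(z_{n+1}(x))|\ge\varepsilon_n$ for all $n\ge0$.*

**Proof.** We may assume that $\varepsilon$ is small. Let $Y$ be the set of $y\in I$ such that
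$$|\Gamma_{n+1}(y)|\ge2\varepsilon_n,\qquad|g(T^{n+1}y)|\ge2\varepsilon_n\qquad(n\ge0).$$
Apply Lemma 2.4 to $g$ and $g_0$, with $s$ a small fixed multiple of $\log(1/\varepsilon)$. It gives $\operatorname{meas}(I\setminus Y)\le C\varepsilon^\beta$ for some $\beta\in(0,1]$.

We construct maps $\Theta_n:I\to\mathbb R^m$ with
$$\Theta_0={\rm id},\qquad\|\Theta_{n+1}-\Theta_n\|_{\rm Lip}\le\varepsilon_n^2. \tag{2.12}$$
These bounds ensure that $\Theta_n$ is $2$–Lipschitz and takes values in $U(0,\frac34)$.

Given $\Theta_n$, put $X_n=\{x\in I:|\Gamma_{n+1}(\Theta_nx)|\ge\varepsilon_n\}$. On $X_n$, Lemma 2.3 defines a real vector $\psi_n(x)$, of norm at most $\varepsilon_n^{10}$, with
$$T^{n+2}(\Theta_nx+\iota\psi_n(x))=T\big(T^{n+1}\Theta_nx+\xi_n(x)\big). \tag{2.13}$$
For two points of $X_n$ at distance at most $\varepsilon_n^7/2$, uniqueness and (2.6) bound the difference quotient of $\psi_n$ by $3\varepsilon_n^4$. For points farther apart, the bound on $\|\psi_n\|$ gives $4\varepsilon_n^3$.

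Extend each coordinate of $\psi_n$ to $I$, preserving its bound and Lipschitz constant; take $\psi_n=0$ if $X_n$ is empty. Then $\Theta_{n+1}=\Theta_n+\iota\psi_n$ satisfies (2.12).

Let $\Theta=\lim\Theta_n$, so that $\|\Theta-\Theta_n\|_{\rm Lip}\le2\varepsilon_n^2$. Suppose that $\Theta x\in Y$. Since the $\Gamma_n$ are uniformly Lipschitz, $x\in X_n$ for every $n$. Induction using (2.13) gives
$$T(z_n(x))=T^{n+1}(\Theta_nx).$$
Thus $\|z_{n+1}(x)-T^{n+1}\Theta x\|\le C\varepsilon_n^2$, and
$$|g(z_{n+1}(x))|\ge2\varepsilon_n-C\varepsilon_n^2\ge\varepsilon_n.$$

Finally, $\Theta$ has a $2$–Lipschitz inverse on its image, so $\Theta^{-1}(I\setminus Y)$ has measure at most $C\varepsilon^\beta$. The points with $\Theta x\notin I$ lie within $2\varepsilon^2$ of the boundary of $I$, and so have measure at most $C\varepsilon^2$. ◇

We now specify the equations to which these lemmas apply.

**Definition 2.6.** *Let $0<\alpha\le1$. The class $\mathcal C(\alpha)$ consists of the triples $(F,\delta F,x^\star)$ such that:*

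($c_1$) *$F$ maps a neighborhood of $x^\star\in\mathbb R^N$ into $\mathbb R^N$, and $F(x^\star)=0$;*

($c_2$) *near $(x^\star,x^\star)$, the matrix function $\delta F$ is $C^1$ and satisfies $\delta F(x,y)(x-y)=F(x)-F(y)$, and $A=\delta F(x^\star,x^\star)$ is invertible;*

($c_3$) *for some $\ell_0$, near $(x^\star,x^\star)$,*
$$\|(\delta F)'(x,y)-(\delta F)'(x^\star,x^\star)\|\le\ell_0\big(\|x-x^\star\|+\|y-x^\star\|\big)^\alpha.$$

*For such a triple, put*
$$B(x,y)=A^{-1}\big(\partial_1\delta F(x^\star,x^\star)\,x\big)\,y,$$
*where $\partial_1$ is the derivative in the first argument, and define $W_n$ by (1.5).*

Suppose that $F$ is $C^2$ near a regular zero and $\|F''(x)-F''(x^\star)\|\le C\|x-x^\star\|^\alpha$. Then these conditions hold for the componentwise divided difference, whose columns are averages of partial derivatives of $F$. They also hold for
$$\delta F(x,y)=\int_0^1F'(y+t(x-y))\,dt, \tag{2.14}$$
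in which case $B=\frac12F'(x^\star)^{-1}F''(x^\star)$.

**Theorem 2.7.** *Let $(F,\delta F,x^\star)\in\mathcal C(\alpha)$. For every Secant sequence converging to $x^\star$, the limit $q=\lim\|e_n\|^{1/u_n}\in[0,1)$ exists. Moreover:*

(a) *Suppose that $W_{2N}\not\equiv0$. There are $C,\beta,r_0>0$ such that the following holds for $0<r\le r_0$ and $0<\sigma<1$. The method converges from all pairs with $\|e_{-1}\|,\|e_0\|\le r$. Apart from a fraction at most $C(\sigma+r)^\beta$ in Lebesgue measure, these pairs satisfy*
$$(\sigma r)^{u_n}\le\|e_n\|\le(Cr)^{u_n}\qquad(n\ge0). \tag{2.15}$$
*In particular, all but a fraction $Cr^\beta$ have $q>0$, R–order exactly $p$, and*
$$\lim_{n\to\infty}\frac{\log\|e_{n+1}\|}{\log\|e_n\|}=\lim_{n\to\infty}\frac{\log(\|e_{n+1}\|/\|e_n\|)}{\log(\|e_n\|/\|e_{n-1}\|)}=p. \tag{2.16}$$

(b) *Suppose that $W_{2N}\equiv0$. Then every Secant sequence converging to $x^\star$ has R–order at least*
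$$(p^{2N+1}+\alpha/p)^{1/(2N+1)}>p.$$

**Proof.** Take $x^\star=0$ and put $m=2N$. Since $F(y)=\delta F(0,y)y$, we have $e_{n+1}=\Phi(e_{n-1},e_n)$, where
$$\Phi(x,y)=\delta F(x,y)^{-1}\big(\delta F(x,y)-\delta F(0,y)\big)y.$$
A dilation of the variable changes only the constants in the theorem. We may therefore assume that
$$\|\Phi(x,y)\|\le\|x\|\,\|y\|\ \text{ near }0,\qquad\|B(x,y)\|\le\tfrac12\|x\|\,\|y\|\ \text{ for }x,y\in\mathbb C^N. \tag{2.17}$$

Write
$$\delta F(x,y)-\delta F(0,y)=\partial_1\delta F(0,0)x+G(x,y).$$
Then $G(0,y)=0$, and ($c_3$) gives $\|G'\|\le Ca^\alpha$ on the cube of radius $a$. For small $0<b\le a$, the maps $a^{-1}G(ax,by)$ and $\delta F(ax,by)^{-1}-A^{-1}$ thus have Lipschitz norm at most $Ca^\alpha$ on $[-1,1]^m$. On that cube, it follows that
$$\Phi(ax,by)=ab\,\big(B(x,y)+\mathcal R_{a,b}(x,y)\big),\qquad\|\mathcal R_{a,b}\|_{\rm Lip}\le Ca^\alpha. \tag{2.18}$$

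*Existence of $q$.* If the sequence terminates, then $q=0$. Otherwise, for large $n$, the numbers $a_n=-\log\|e_n\|$ are positive and satisfy $a_{n+1}\ge a_n+a_{n-1}$. Hence
$$b_n=p^{-n}(a_n+a_{n-1}/p)$$
is eventually positive and nondecreasing. If $b_n\to\infty$, then $c_n=a_n/p^n\to\infty$, since $a_n\ge a_{n-1}$. Otherwise the relation $c_n=b_n-c_{n-1}/p^2$ shows that $c_n$ has a finite positive limit. As $u_n/p^n$ has a finite positive limit, $q$ exists and $q<1$.

*Part (a).* Let $T_0(x,y)=(y,B(x,y))$ and $T=T_0^m=(W_{m-1},W_m)$. Give weight $1$ to the coordinates of $x$ and weight $p$ to those of $y$. Since $1+p=p^2$, condition (T1) holds with $\lambda=p^m$. Condition (T2) follows from (2.17).

The Zariski closures of the sets $T_0^n(\mathbb C^m)$ form a decreasing chain of irreducible varieties, each determined by the preceding one. The chain is therefore constant for $n\ge m$. Its final dimension is positive, because $T(0)=0$ and $T\not\equiv0$. This proves (T3). Since $W_m\not\equiv0$, some coordinate $g$ of $y$ is admissible.

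Put $t=2r$ and $y_n=e_n/t^{u_n}$. The pair $(y_{-1},y_0)$ ranges over $I$. By (2.17),
$$\tfrac12\ge\|y_0\|\ge\|y_1\|\ge\cdots,$$
which gives convergence and the upper bound in (2.15). By (2.18),
$$y_{n+1}=B(y_{n-1},y_n)+\mathcal R_n(y_{n-1},y_n),\qquad\|\mathcal R_n\|_{\rm Lip}\le Ct^{\alpha u_{n-1}}. \tag{2.19}$$
In particular, $y_n$ has Lipschitz constant at most $C^{n+1}$ as a function on $I$.

Set $z_n=(y_{mn-1},y_{mn})$ and $\xi_n=z_{n+1}-T(z_n)$. The vector $\xi_n$ is a fixed polynomial in $z_n$ and in $m$ consecutive remainders from (2.19), and it vanishes when those remainders vanish. Using $u_j\ge p^j$, we get for small $t$
$$\|\xi_n\|_{\rm Lip}\le C^{n+1}t^{\alpha\lambda^n/p}\le t^{\alpha\lambda^n/2}.$$

Lemma 2.5 applies with $\varepsilon=\max(\sigma,t^{\alpha/24})$. Outside a set of measure $C\varepsilon^\beta$, for every $j\ge0$ and $n=\lfloor j/m\rfloor$,
$$\|y_j\|\ge\|y_{m(n+1)}\|\ge\varepsilon^{p^{mn}}\ge\sigma^{u_j}.$$
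After decreasing $\beta$, this proves (2.15). Letting $\sigma\to0$ bounds the fraction of pairs with $q=0$. If $q>0$, then $\log\|e_n\|=(\log q+o(1))u_n$, which gives the R–order and (2.16).

*Part (b).* We may assume that the sequence does not terminate. For large $n$, put
$$t_n=\max(\|e_{n-1}\|,\|e_n\|^{1/p}),\qquad y_j=e_{n+j}/t_n^{\,p^{j+1}}\quad(j\ge-1).$$
By (2.17) and (2.18), $\|y_j\|\le1$ and
$$y_j=W_j(y_{-1},y_0)+O(t_n^\alpha)\qquad(j\le m+1).$$
Both $W_m$ and $W_{m+1}$ vanish identically. Therefore
$$t_{n+m+1}\le C\,t_n^{\,p^{m+1}+\alpha/p},$$
and iteration gives the stated R–order. ◇

Under stronger assumptions, the conclusion about the R–order holds almost everywhere. The proof is a real-variable version of the volume arguments of complex dynamics; compare [9].

**Theorem 2.8.** *Let $(F,\delta F,x^\star)\in\mathcal C(1)$, with $\delta F$ of class $C^\infty$. Suppose that $B(\cdot,y)$ is invertible for some $y$. Then almost every starting pair in a neighborhood of $(x^\star,x^\star)$ gives R–order exactly $p$.*

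**Proof.** Keep the preceding normalization. Put $S(x,y)=(y,\Phi(x,y))$ and $\Delta_j=\det(S^j)'$. Small cubes centered at $0$ are invariant under $S$, and their orbits tend to $0$.

For fixed $j\ge1$, (2.19) shows that the map $(y_{-1},y_0)\mapsto(y_{j-1},y_j)$ tends to $T_0^j$ in Lipschitz norm as $t\to0$. Hence
$$t^{-k_j}\Delta_j(tz)\longrightarrow\det(T_0^j)'(z),\qquad k_j=N(u_{j+1}-2).$$
By hypothesis $T_0$ has generic rank $m$, so the limit is a nonzero polynomial. Some directional derivative of $\Delta_j$ of order $k_j$ is therefore bounded away from zero on a small cube $V_j$ centered at $0$.

If $|f^{(k)}|\ge1$ on an interval, then $\{|f|\le\eta\}$ has measure at most $C_k\eta^{1/k}$; see [6]. Fubini's theorem gives
$$\operatorname{meas}\{z\in V_j:|\Delta_j(z)|\le\eta\}\le C_j\eta^{1/k_j}. \tag{2.20}$$
In particular, $\Delta_1\ne0$ almost everywhere in $V_1$. So preimages of null sets under $S|_{V_1}$ are null.

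Fix $j$ and $0<\eta<1$. Put
$$K=1+(m+2)k_j,\qquad\eta_l=\eta^{K^l},\qquad E_l=\{z\in V_j:|\Delta_{lj}(z)|\ge\eta_l\}.$$
Thus $E_0=V_j$. The first two derivatives of $S^{lj}$ are bounded on $V_j$ by $C_j^{l+1}$. By Taylor's formula, after enlarging $C_j$, distinct points of $E_l$ with the same image under $S^{lj}$ are at least $\eta_l/C_j^{l+1}$ apart. So each image has at most $C_j^{l+1}\eta_l^{-m}$ preimages in $E_l$, again with a larger $C_j$.

If $z\in E_l\setminus E_{l+1}$, then $|\Delta_j(S^{lj}z)|<\eta_l^{K-1}$. The change of variables formula and (2.20) give
$$\operatorname{meas}(E_l\setminus E_{l+1})\le C_j^{l+1}\eta_l^{-m-1}\eta_l^{m+2}=C_j^{l+1}\eta_l.$$
The sum over $l$ tends to $0$ with $\eta$. Hence almost every point of $V_j$ belongs to all the $E_l$, for some $\eta$.

Since $\Phi(x,0)=0$, we have $|\Delta_1(x,y)|\le C\|y\|\le1$ near $0$. Consequently $|\Delta_{lj}|\le C\|e_{lj-1}\|$ for $l\geq1$. The errors decrease, so almost everywhere in $V_j$,
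$$\limsup_{n\to\infty}|\log\|e_n\||^{1/n}\le\big(1+(m+2)k_j\big)^{1/j}.$$
Every orbit from $V_1$ enters $V_j$, and preimages of null sets are null. The inequality therefore holds almost everywhere in $V_1$, for every $j$. Its right side tends to $p$. The opposite bound follows from (2.17). ◇

Lemma 2.5 also gives the corresponding alternative for Newton's method.

**Corollary 2.9.** *Let $F$ be $C^2$ near a regular zero $x^\star\in\mathbb R^N$, with $\|F''(x)-F''(x^\star)\|\le\ell_0\|x-x^\star\|^\alpha$, $0<\alpha\le1$. Put $\mathcal Q(x)=\frac12F'(x^\star)^{-1}F''(x^\star)(x,x)$.*

*If the $N$-th iterate $\mathcal Q^N$ is not identically zero, there are $C,\beta>0$ such that, for small $r$ and $0<\sigma<1$, Newton's method satisfies*
$$(\sigma r)^{2^n}\le\|e_n\|\le(Cr)^{2^n}\qquad(n\ge0)$$
*for all but a fraction $C(\sigma+r)^\beta$ of the starting points with $\|e_0\|\le r$. If $\mathcal Q^N\equiv0$, every Newton sequence converging to $x^\star$ has R–order at least $(2^N+\alpha)^{1/N}>2$.*

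**Proof.** Take $x^\star=0$. The Newton map $\mathcal N$ satisfies
$$\mathcal N'(x)=F'(x)^{-1}F''(x)\big(\,\cdot\,,F'(x)^{-1}F(x)\big)=\mathcal Q'(x)+O(\|x\|^{1+\alpha}).$$
Hence $a^{-2}\mathcal N(ax)-\mathcal Q(x)$ has Lipschitz norm $O(a^\alpha)$ on the unit cube. This replaces (2.18). After a dilation, repeat the proof of Theorem 2.7(a) with
$$m=N,\quad T=\mathcal Q^N,\quad\omega_i=1,\quad\lambda=2^N,\quad y_n=e_n/t^{2^n},\quad z_n=y_{Nn}.$$
If $\mathcal Q^N\equiv0$, the same expansion gives $\|e_{n+N}\|\le C\|e_n\|^{2^N+\alpha}$. ◇

**Remark 2.10.** The condition $W_{2N}\not\equiv0$ is often easy to check. It holds if $B(\cdot,y)$ is invertible for some $y$, because all iterates of $T_0$ then have generic rank $2N$. It also holds if $B(v,v)=\mu v$ with $v\ne0$ and $\mu\ne0$, because then $W_n(v,v)=\mu^{u_n-1}v$.

For a triple in $\mathcal C(\alpha)$ with $F$ a gradient and $A$ positive definite, the condition reduces to $F''(x^\star)\ne0$ when (2.14) is used. Indeed, a maximizer of the nonzero cubic form $\langle F''(x^\star)(v,v),v\rangle$ on $\langle Av,v\rangle=1$ satisfies $B(v,v)=\mu v$ with $\mu>0$.

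For general systems, $F''(x^\star)\ne0$ is not enough. The map $F(s,t)=(s+t^2,t+s^3)$, with (2.14), has $W_2\equiv0$.

**Remark 2.11.** Condition ($c_3$) makes the perturbations in Lemma 2.5 decay doubly exponentially. I do not know whether, without it, the fraction of pairs with $q=0$ still tends to zero with $r$.

We close with an application and two examples showing the limits of Theorem 2.7.

**Example 2.12.** Quadrature discretizations of the cubic integral equation in [1] have the form
$$F_i(x)=\phi(x^{(i)})+\mu\,x^{(i)}\sum_{j=1}^Nk_{ij}x^{(j)}+c_i,$$
with $\phi(s)=s^3-s$. More generally, let $\phi\in C^{2,\alpha}$, $\mu>0$ and $k_{ij}>0$. Let $x^\star$ be a regular zero at whose coordinates $\phi''\ge0$.

Put $\mathbf1=(1,\dots,1)$. The matrix $F''(x^\star)(\cdot,\mathbf1)$ has off-diagonal entries $\mu k_{ij}$ and diagonal entries at least $\mu k_{ii}+\mu\sum_jk_{ij}$. It is strictly diagonally dominant. With (2.14), $B(\cdot,\mathbf1)$ is therefore invertible, and Theorem 2.7(a) applies for every $N$.

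**Example 2.13.** The exceptional fraction in Theorem 2.7(a) need not decay faster than a power of $r$. Write $x=(x',x'')\in\mathbb R^2$ and take
$$F(x)=(x'+x'^2,\ x''),$$
$$\delta F(x,y)h=\big((1+x'+y')h'+\kappa(x,y)\det(x-y,h),\ h''\big).$$
This is a divided difference for every scalar function $\kappa$. One Secant step from $(x,y)$ gives $0$ whenever $x'y'+\kappa(x,y)\det(x,y)=0$.

For $t=2^{-k}$ with $k$ large, consider the cube of radius $t^2/10$ centered at $x=(2t^2,t)$, $y=(t^2,t)$. There $\det(x,y)$ is of exact order $t^3$. On this cube put
$$\kappa=-\chi_k\,x'y'/\det(x,y).$$
Here $\chi_k$ is a smooth cutoff supported in the cube, equal to $1$ on the concentric cube of half the radius, with derivative $O(t^{-2})$. Put $\kappa=0$ outside these disjoint cubes.

On the $k$-th cube, $\kappa(x,y)(x-y)$ is $O(t^3)$ and its derivative is $O(t)$. So the triple belongs to $\mathcal C(1)$, with $B(x,y)=(x'y',0)$ and $W_4\not\equiv0$. Nevertheless, for every small $r$, a fraction at least $cr^4$ of the starting pairs reach the zero in one step.

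**Example 2.14.** In infinite dimension, nonvanishing of all the $W_n$ does not imply order $p$. On $\ell^\infty$, use (2.14) with
$$F(x)^{(1)}=x^{(1)},\qquad F(x)^{(i+1)}=x^{(i+1)}+e^{-i!}\,(x^{(i)})^2.$$
Then $W_n(\mathbf1,\mathbf1)\ne0$ for every $n$. On the other hand,
$$e_{n+1}=\delta F(e_{n-1},e_n)^{-1}B(e_{n-1},e_n),$$
and $\delta F$ is lower triangular. By induction, the first $n$ coordinates of $e_n$ vanish. For all small starting pairs it follows that $\|e_{n+1}\|\le Ce^{-(n+1)!}$, so the R–order is infinite.
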